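# The Exponential Price of Self-Concordant Perturbations on 0/1 Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-concordant perturbation lets Follow-the-Perturbed-Leader (FTPL) imitate a self-concordant barrier in adversarial linear bandits. On the hypercube and the $\ell_2$ ball, this is known to be possible with the optimal barrier parameter. We show that on combinatorial action sets the loss can be exponential. For spanning trees on $m$ nodes, the best parameter of a self-concordant perturbation is $2^{\Theta(m)}$, although barriers with parameter below $m^2$ exist. For general 0/1 polytopes, the worst case is the number of vertices, up to a polynomial in the dimension $d$. The loss also appears in the regret. If the loss magnitudes have sum at most $G$ and sum of squares at most $\Gamma$, SCRiBLe has regret $\mathrm{poly}(d,\ln G)\sqrt\Gamma$. For FTPL on spanning trees with the best fixed perturbation, the regret is $\min\{\sqrt G,(G\Gamma)^{1/3}\}$ up to $\mathrm{poly}(d)$ factors, until $G$ is exponentially large.

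## 1 Introduction

In an *adversarial linear bandit*, a learner repeatedly picks a point of a set $K\subset\mathbb R^d$ and sees the value of an unknown linear loss at that point only. The SCRiBLe algorithm (Abernethy et al., 2012) regularizes and explores with a self-concordant barrier, and its regret bound grows with the barrier parameter $\vartheta$. Every convex body has a barrier with $\vartheta\le d$ (Lee and Yue, 2021). FTPL (Kalai and Vempala, 2005) instead chooses its action by linear optimization with a random objective, which makes it attractive for combinatorial sets such as paths and trees.

Lévy, Valeau, Akhavan and Rebeschini (2025) connected the two methods. They call a perturbation *self-concordant* if the mean action of FTPL is the one prescribed by some self-concordant barrier. They construct such perturbations with $\vartheta=d$ on the hypercube and $\vartheta=1$ on the ball. Both values are optimal among all barriers, and the resulting SC-FTPL algorithm has regret $O(d\sqrt{n\ln n})$ over $n$ rounds. They ask whether such perturbations exist on other domains.

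Several limits of perturbations are known. Hofbauer and Sandholm (2002) and Kim and Tewari (2019) show that particular regularizers on the simplex cannot be replicated. With full information, Cohen and Hazan (2015) prove a polynomial gap for a class of i.i.d. perturbations. The closest work is Wei (2026), who obtains $\tilde O(d\sqrt n)$ regret on general sets by adapting the perturbation to the data. Wei also shows that, on a body with arbitrarily short edges, no fixed perturbation has its potential's Hessian dominated by the action covariance. The edges of a 0/1 polytope have length at least one, so that obstacle is absent. One may therefore hope that the hypercube construction extends to subsets of the hypercube at a polynomial cost.

We show that it does not, and we quantify the cost.

1. We prove exponential lower bounds on the parameter, valid for every perturbation and every barrier it might replicate. They hold on the spanning tree polytope and on a simple *corner polytope*.
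2. We construct a self-concordant perturbation on every 0/1 polytope, with parameter at most $\mathrm{poly}(d)$ times the number of vertices. This is tight for the corner polytope. The same construction gives $2^{O(m)}$ for spanning trees and a polynomial parameter for paths and fixed-size subsets.
3. We prove a corresponding separation in regret. On the two hard sets, no fixed perturbation, self-concordant or not, has the second-order guarantee of SCRiBLe. We give matching upper bounds, which include $O(d^{3/2}\sqrt n)$ regret with a fixed perturbation on every 0/1 polytope.

The lower bounds rest on a counting argument. A barrier must give weight about $1/\vartheta$ to the apex of every pyramidal face, while one noise vector may select at most one apex among exponentially many. For the upper bounds, we show that logistic noise behaves like an exponential family on any 0/1 set: the second and third derivatives of its potential are controlled by the corresponding moments of the action.

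Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 give general lower and upper bounds, which Section 6 applies to specific action sets. Section 7 lists open questions. The longer proofs are given in full in the appendices.

## 2 Problem Setting

Let $V\subseteq\{0,1\}^d$ with $|V|\ge2$, and let $K=\operatorname{conv}V$. Write $\phi(w)=\max_{b\in V}\langle w,b\rangle$, and let $a(w)$ be the maximizer, which is unique for almost every $w$. Put $\|y\|=\max_{b\in V}|\langle y,b\rangle|$. The letter $C$ denotes universal constants.

A *$\vartheta$-self-concordant barrier* is a convex $C^3$ function $\mathcal R$ on $\operatorname{int}K$ that diverges at the boundary and satisfies
$$|D^3\mathcal R[h,h,h]|\le2(D^2\mathcal R[h,h])^{3/2},\qquad (D\mathcal R[h])^2\le\vartheta\,D^2\mathcal R[h,h].$$
Following Lévy et al., an absolutely continuous law $\mathcal D$ is a *$\vartheta$-self-concordant perturbation* if, for some such barrier,
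$$\nabla\mathcal R^*(\theta)=\mathbb E_{\xi\sim\mathcal D}\,a(\theta+\xi)\quad\text{for all }\theta .$$
Let $\vartheta^*(K)$ be the infimum of the possible parameters. When $K$ is not full-dimensional, barriers are taken in its affine hull, and losses and matrix inverses in its linear span.

The adversary fixes losses $y_1,\dots,y_n$ with $\|y_t\|\le1$. The regret is $R_n=\max_{x\in K}\mathbb E\sum_t\langle y_t,a_t-x\rangle$. By *FTPL* we mean the algorithm of Lévy et al., run with an arbitrary law $\mathcal D$ and a learning rate $\eta>0$. Starting from $\theta_0=0$, it draws a fresh $\xi_t\sim\mathcal D$ in each round and sets
$$a_t=a(\theta_{t-1}+\xi_t),\qquad \hat y_t=Q(\theta_{t-1})^{-1}a_t\langle y_t,a_t\rangle,\qquad\theta_t=\theta_{t-1}-\eta\hat y_t,$$
where $Q(\theta)=\mathbb E[a(\theta+\xi)a(\theta+\xi)^\top]$. We require only that $\mathcal D$ is absolutely continuous and that every $Q(\theta)$ is invertible. Full support implies the latter.

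For $G\ge2$ and $1\le\Gamma\le G$, let $\mathcal Y(G,\Gamma)$ consist of the loss sequences, of any finite length, with
$$\sum_t\|y_t\|\le G,\qquad\sum_t\|y_t\|^2\le\Gamma .$$
These are first- and second-order budgets in the sense of Cesa-Bianchi et al. (2007). The best guarantee of FTPL, tuned with knowledge of both, is
$$R^*(G,\Gamma)=\inf_{\mathcal D,\eta}\ \sup_{\mathcal Y(G,\Gamma)}R_n .$$

## 3 Main Results

Let $\mathcal T_m$ be the spanning tree polytope of the complete graph on $m\ge8$ nodes, so that $d=\binom m2$. For $k\ge2$, the *corner polytope* $\mathcal C_k$ is the convex body in dimension $d=2k+1$ with vertices
$$\{0\}\cup\{(1,s,x):s,x\in\{0,1\}^k,\ \|s-x\|_1\le1\}.$$

**Theorem 1 (Optimal Parameter).** *Every 0/1 polytope satisfies $\vartheta^*(K)\le Cd^{16}|V|$. Moreover,*
$$\vartheta^*(\mathcal C_k)\ge2^{k-2}\ge\frac{|V|}{4d},\qquad\frac{2^{m/2}}{8m}\le\vartheta^*(\mathcal T_m)\le Cd^{17}2^m .$$
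*For subsets of a fixed size, and for source–sink paths in an acyclic digraph, $\vartheta^*(K)\le Cd^{18}$.*

In particular, the worst case over 0/1 polytopes is $2^{\Theta(d)}$. We have not optimized the polynomial factors.

A large parameter does not by itself force large regret, since the learning rate can absorb a rescaling of the noise. The next theorem shows that the regret does suffer.

**Theorem 2 (Optimal Regret of FTPL).** *On every 0/1 polytope,*
$$R^*(G,\Gamma)\le C\min\Big\{d^{3/2}\sqrt G,\ d^{4/3}(G\Gamma)^{1/3},\ d^{11/2}\sqrt{|V|\,\Gamma\ln G}\Big\}.$$
*Here $|V|$ can be replaced by $2^md$ for $\mathcal T_m$, and by $d^2$ for paths and fixed-size subsets.*

*Conversely, let $M=2^k$ for $\mathcal C_k$ and $M=\binom{2\lfloor m/4\rfloor}{\lfloor m/4\rfloor}$ for $\mathcal T_m$. On these two sets, if $\Gamma\le M$, then*
$$R^*(G,\Gamma)\ge\frac1{256\,d}\min\Big\{\sqrt G,\ (G\Gamma)^{1/3},\ \sqrt{M\Gamma}\Big\}.\tag{1}$$

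On $\mathcal C_k$, all three regimes match up to $\mathrm{poly}(d)\sqrt{\ln G}$. On $\mathcal T_m$, the bounds match up to $\mathrm{poly}(d)$ whenever $G\le M$.

**Comparison with barriers.** SCRiBLe's estimator has local norm at most $d\|y_t\|$. Its standard analysis, with the competitor shrunk by $1/G$ instead of $1/n$, gives $R_n\le\vartheta\ln G/\eta+\eta d^2\Gamma+2$ for $\eta\le1/(2d)$. With $\vartheta\le d$ this yields
$$R_n=O\big(d^{3/2}\sqrt{\Gamma\ln G}+d^2\ln G\big).$$
The analysis of SC-FTPL on the hypercube gives a bound of the same form. Now take $\Gamma=1$ and $G=M^{3/2}$ on either hard set. SCRiBLe has regret $O(d^3)$, while every FTPL algorithm has worst-case regret at least $\sqrt M/(256d)$, which is exponential.

**Scope.** In (1) the perturbation may depend on $G$ and $\Gamma$, but it is chosen before the number of rounds. The hard sequence has length $O(d^5\Lambda G^2)$, where $\Lambda=\max_{\|\theta\|\le\eta G}\operatorname{tr}Q(\theta)^{-1}$. So (1) also applies to perturbations tuned to the horizon $n$, provided $n$ is at least this length. We make no claim when the estimator's variance is larger than that.

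## 4 From Pyramids to Lower Bounds

**Definition 3 (Exclusive Pyramids).** A *pyramid* is a set $F\subseteq V$ with $|F|\ge2$, together with an *apex* $v\in F$ and integer vectors $c,\chi$ with $\|c\|,\|\chi\|\le d$, such that:

- $F$ is the set of maximizers of $\langle c,\cdot\rangle$ on $V$;
- $\langle\chi,\cdot\rangle$ is at most $1$ on $V$, equals $1$ at $v$, and vanishes on $F\setminus\{v\}$.

Its *apex cone* is $\{w:\langle w,v-b\rangle>0\text{ for all }b\in F\setminus\{v\}\}$. Pyramids are *exclusive* if their apex cones are pairwise disjoint.

**Proposition 4.** *If $K$ has $M\ge4$ exclusive pyramids, then $\vartheta^*(K)\ge(\sqrt M-1)^2\ge M/4$.*

**Proof.** Let $\mathcal D$ replicate a barrier $\mathcal R$ with parameter $\vartheta$, and put $\rho=\vartheta+2\sqrt\vartheta$. We use two facts from Nesterov (2004, Theorems 4.1.5 and 4.2.5). The unit ball of the norm $\|\cdot\|_{\nabla^2\mathcal R(x)}$ centered at $x$ lies in $K$. Also, if $v\in K$ and $\langle\nabla\mathcal R(x),v-x\rangle\ge0$, then $\|v-x\|_{\nabla^2\mathcal R(x)}\le\rho$.

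Fix a pyramid, and let $x_t=\nabla\mathcal R^*(tc)=\mathbb E\,a(tc+\xi)$ for $t>0$. We have $\nabla\mathcal R(x_t)=tc$, and $v$ maximizes $\langle c,\cdot\rangle$. The two facts therefore give
$$x_t-(v-x_t)/\rho\in K .$$
As $t\to\infty$, dominated convergence gives $x_t\to x:=\mathbb E\arg\max_{b\in F}\langle\xi,b\rangle$. The point $x-(v-x)/\rho$ lies in $K$ and maximizes $\langle c,\cdot\rangle$. It thus belongs to $\operatorname{conv}F$, where $\langle\chi,\cdot\rangle\ge0$.

The number $p=\langle\chi,x\rangle$ is the probability of the apex cone. We have shown $p-(1-p)/\rho\ge0$, that is, $p\ge(1+\sqrt\vartheta)^{-2}$. Summing over $M$ disjoint cones gives $M\le(1+\sqrt\vartheta)^2$. ∎

**Proposition 5.** *If $K$ has $M\ge4$ exclusive pyramids and $\Gamma\le M$, then (1) holds.*

**Proof sketch.** Pick a pyramid whose apex cone has probability at most $1/M$. Many small losses steer the learner to this face while using little of the budget $\Gamma$. A learner with small regret then seldom leaves the face, and it seldom plays the apex. The adversary now rewards the apex with a loss proportional to $-\chi$. The learner observes zeros, so its state does not move. Appendix A has the full proof.

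## 5 From Probes to Self-Concordant Perturbations

### 5.1 Logistic Noise

Let $\zeta$ have independent standard logistic coordinates, and put $\Psi(\theta)=\mathbb E\,\phi(\theta+\zeta)$.

**Lemma 6.** *For all $\theta$ and $h$, the variable $X=\langle h,a(\theta+\zeta)\rangle$ satisfies*
$$\tfrac1d\operatorname{Var}X\le D^2\Psi(\theta)[h,h]\le d\operatorname{Var}X,\qquad|D^3\Psi(\theta)[h,h,h]|\le16d^2\,\mathbb E|X-\mathbb EX|^3 .$$

The proof is in Appendix B. It conditions on all but one or two coordinates, as in the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). The upper bound on $D^2\Psi$ is the covariance inequality that Wei (2026) verifies on the simplex and refutes for general bodies.

### 5.2 The Construction

Logistic noise alone may miss an apex, so we add shifts designed to expose it.

**Definition 7 (Probe Set).** A finite set $Z\subset[-2,2]^d$ is a *probe set* if the following holds for almost every $w$. Whenever $b\in V$ and $\langle w,a(w)-b\rangle\le1$, the vector $b-a(w)$ is a sum of at most $2d$ vectors of the form $\pm(a(w+z)-a(w))$ with $z\in Z$.

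The set $\{2(2b-\mathbf 1):b\in V\}$ is always a probe set. Indeed,
$$\langle2b-\mathbf 1,\,b-b'\rangle=\|b-b'\|_1\ge1\qquad(b'\in V\setminus\{b\}),\tag{2}$$
so the probe associated with $b$ makes $b$ the maximizer. We may therefore assume $|Z|\le|V|\le2^d$.

Let $z$ be uniform on $Z$, and let $U,U'$ be uniform on $[0,1]$, with $z,U,U',\zeta$ independent. Set
$$W=4d\,U'z,\qquad\xi=\lambda\,\frac{\zeta+W}{U}.\tag{3}$$
The division by a uniform variable is taken from the construction of Lévy et al. for the ball.

**Proposition 8.** *For a suitable $\lambda$, the law of $\xi$ is a self-concordant perturbation with parameter at most $Cd^{16}|Z|$.*

**Proof sketch.** The probes bound the Hessian from below by the local width of $K$, at a cost of $1/|Z|$. Lemma 6 bounds the third derivative by that width times the Hessian, with no further dependence on $|Z|$. The division by $U$ gives the barrier inequality. Appendix C has the full proof.

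**Proposition 9.** *With the perturbation (3) and a suitable learning rate, SC-FTPL has regret at most $Cd^{11/2}\sqrt{|Z|\Gamma\ln G}$ on $\mathcal Y(G,\Gamma)$. Moreover, on every 0/1 polytope,*
$$R^*(G,\Gamma)\le\min\{8d^{3/2}\sqrt G,\ 4d^{4/3}(G\Gamma)^{1/3}\}.$$

The proof is in Appendix D.

## 6 Analysis of Specific Action Sets

Theorems 1 and 2 follow from Propositions 4, 5, 8 and 9, applied to the probe set of size $|V|$ above and to the pyramids and probes below.

### 6.1 Corner Polytope Case

Write a vertex as $b=(x_0,s,x)$. For $\sigma\in\{0,1\}^k$, define
$$\langle c,b\rangle=-\|s-x_0\sigma\|_1,\qquad\langle\chi,b\rangle=x_0-\|x-x_0\sigma\|_1 .$$
On $V$ these are integer linear forms, since $|s_i-x_0\sigma_i|$ equals $s_i$ if $\sigma_i=0$ and $x_0-s_i$ otherwise, and likewise for $x$. Both are bounded by $k$ in absolute value.

The set $F$ consists of the origin, the apex $(1,\sigma,\sigma)$, and the $k$ points obtained from the apex by flipping one bit of $x$. On the apex cone, the $x_i$-coordinate of $w$ has the sign of $2\sigma_i-1$ for every $i$. This gives $2^k$ exclusive pyramids. Finally, $|V|=(k+1)2^k+1\le d\,2^k$.

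### 6.2 Spanning Tree Case

**Pyramids.** Let $k=\lfloor m/4\rfloor$, and fix a matching $E_0$ with $2k$ edges. For each $S\subset E_0$ of size $k$, put $P=E_0\setminus S$ and partition the nodes into classes $N_0,\dots,N_k$ as follows. The $i$-th edge of $S$ joins $N_{i-1}$ to $N_i$. Every edge of $P$ joins $N_0$ to $N_k$. Unmatched nodes go to $N_0$. This is possible because the edges of $E_0$ share no endpoints.

Let $J$ be a union of spanning trees of the classes. Set $c=1$ on $J$, $c=0$ on $E_0$, and $c=-1$ elsewhere. The maximizing trees contain $J$ and lie in $J\cup E_0$. After contracting $J$, the set $S$ is a path and $P$ is a bundle of parallel edges between its ends. So $F$ consists of the apex $J\cup S$ and the trees obtained from it by exchanging one edge of $S$ for one edge of $P$.

Take $\chi=\mathbf 1_{e}-\mathbf 1_P$ for any $e\in J$. The apex cone is
$$\{w:\ \min_Sw>\max_Pw\},$$
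on which $S$ is the heavier half of $E_0$. We obtain $\binom{2k}k\ge4^k/(2k+1)\ge2^{m/2}/(2m)$ exclusive pyramids.

**Probes.** Let $Z$ consist of the vectors $-2\cdot\mathbf 1_{D\setminus\{e'\}}$, where $D$ is a cut and $e'\in D$. Then $|Z|\le2^md$.

Let $w$ be generic, let $a=a(w)$, and suppose $\langle w,a-b\rangle\le1$. By Brualdi (1969), there is a bijection $e\mapsto e'$ from $a\setminus b$ to $b\setminus a$ such that each $a-e+e'$ is a tree. The differences $w_e-w_{e'}$ are nonnegative and sum to at most $1$.

Fix one pair, let $D$ be the cut between the two components of $a-e$, and apply the probe of $(D,e')$. The edge $e$ was the heaviest in $D$, so $e'$ is now the heaviest. Every other edge of $a$ keeps its weight and remains the heaviest in its own fundamental cut. Hence $a(w+z)=a-e+e'$. Summing over the pairs gives $b-a$.

### 6.3 Subsets and Paths

For subsets of a fixed size, pair the elements of $a\setminus b$ with those of $b\setminus a$. Again $0\le w_e-w_{e'}\le1$ for each pair, so the probe $2(\mathbf 1_{e'}-\mathbf 1_e)$ swaps exactly these two elements. Thus $|Z|\le d^2$.

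For paths, take the $d$ probes $2\cdot\mathbf 1_e$. Let $P_e$ be the best path through an arc $e$, and $P_u$ the best path through a node $u$. If $P_e$ is within $1$ of optimal, the probe of $e$ returns it. Each $P_u$ equals $P_e$ for the arc by which it enters $u$. Splitting these paths into optimal prefixes and suffixes gives
$$b=\sum_{e\in b}P_e-\sum_{u\text{ inner node of }b}P_u .$$
Every path on the right is at least as good as $b$, and the coefficients sum to one. Subtracting $a(w)$ verifies Definition 7.

The polytope $\mathcal C_k$ is a linear image of a path polytope with $O(k)$ arcs: read the pairs $(s_i,x_i)$ in order and record whether a mismatch has occurred. A linear map can therefore raise $\vartheta^*$ from polynomial to exponential.

## 7 Future Directions

For spanning trees, the exponential base of $\vartheta^*$ lies between $\sqrt2$ and $2$, and we do not know its value. We also do not know whether the Birkhoff polytope has a perturbation with polynomial parameter. Finally, it would be interesting to remove the dependence on $\Lambda$ from the length of the hard sequence.

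## Appendix A. Proof of Proposition 5

Rescaling $\xi$, we may assume $\eta=1$. Fix a pyramid whose apex cone has probability at most $1/M$. Put
$$\mu=\min\{\sqrt G,(G\Gamma)^{1/3},\sqrt{M\Gamma}\}\ge1,\qquad\tau_0=\max\{\mu,\mu^2/\Gamma\}.$$
Since $\Gamma\le M$, we have $\tau_0\le\min\{M,G/\mu\}$. Suppose for contradiction that the regret is at most $\mu/(256d)$ on all of $\mathcal Y(G,\Gamma)$.

**Step 1: Steering to the face.** Absolute continuity makes $Q$ continuous, so $\Lambda=\max_{\|\theta\|\le G}\operatorname{tr}Q(\theta)^{-1}$ is finite. Let
$$\varepsilon=\frac1{40d^2},\qquad g=\frac G{4d}\,c-\varepsilon\chi ,$$
and let $T$ be an even integer with $T\ge\max\{G^2,\,4d\Lambda G^2/\varepsilon^2\}$. Use the loss $y_t=-g/T$ for $T$ rounds. Since $\|g\|\le G/2$, this uses at most $G/2$ of the first budget and $1/4$ of the second.

Fix $b\in F\setminus\{v\}$. Then $\langle g,b-a\rangle\ge0$ for $a\in F$. For $a\in V\setminus F$, integrality of $c$ gives $\langle g,b-a\rangle\ge G/(4d)-\varepsilon d\ge G/(8d)$. The regret bound against $b$ therefore implies
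$$\sum_{t\le T}\mathbb P(a_t\notin F)\le\frac{\mu T}{32G}.$$
So there is a deterministic $s\in[T/2,T-1]$ with $\mathbb P(a_{s+1}\notin F)\le\mu/(16G)$. By Markov's inequality, with probability at least $3/4$ the state $\theta_s$ satisfies
$$\mathbb P_\xi\big(a(\theta_s+\xi)\notin F\big)\le\mu/(4G).$$

**Step 2: The apex is rarely played.** The process $\theta_t-tg/T$ is a martingale. Stop it when its Euclidean norm first reaches $\varepsilon/(2\sqrt d)$. Until then $\|\theta_t\|\le G$, so each increment has conditional second moment at most $\Lambda G^2/(4T^2)$. By Chebyshev's inequality for the stopped process, the probability of stopping by time $T$ is at most $d\Lambda G^2/(\varepsilon^2T)\le1/4$.

If the process has not stopped, then for every $b\in F\setminus\{v\}$,
$$\langle\theta_s,b-v\rangle\ge\varepsilon s/T-\varepsilon/2\ge0 .$$
In that case $v$ can be the unique maximizer for $\theta_s+\xi$ only if $\xi$ lies in the apex cone. Combined with Step 1, with probability at least $1/2$,
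$$\mathbb P_\xi\big(\langle\chi,a(\theta_s+\xi)\rangle\ne0\big)\le p:=\frac1M+\frac\mu{4G}\le\min\Big\{\frac12,\frac5{4\tau_0}\Big\}.\tag{4}$$

**Step 3: Rewarding the apex.** Let $\tau=\lceil\tau_0/5\rceil$ and $\alpha=\mu/(5d\tau)$. Either $\tau=1$ or $\tau\le2\tau_0/5$, so $\tau p\le1/2$.

Consider the deterministic sequence made of the first $s$ losses above, followed by $\tau$ losses equal to $-\alpha\chi$. It belongs to $\mathcal Y(G,\Gamma)$, because
$$\alpha d\le1,\qquad\tau\alpha d=\mu/5\le G/2,\qquad\tau(\alpha d)^2\le\mu^2/(5\tau_0)\le\Gamma/5 .$$
An observed loss of zero leaves the state unchanged. By (4), the last $\tau$ observations are all zero with probability at least $\frac12(1-\tau p)\ge\frac14$.

Now compare with $v$. The first $s$ rounds contribute at least $-\varepsilon$ to the regret. Each later round contributes $\alpha(1-\langle\chi,a_t\rangle)\ge0$, which equals $\alpha$ when the observation is zero. Hence
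$$R_{s+\tau}\ge\frac{\tau\alpha}4-\varepsilon\ge\frac\mu{40d},$$
a contradiction. ∎

## Appendix B. Proof of Lemma 6

The logistic density satisfies
$$f(t)=\mathbb P(\zeta_1\le t)\,\mathbb P(\zeta_1>t),\qquad|f'|\le f .$$
All its derivatives are integrable, so $\Psi$ is smooth and its derivatives of each positive order are bounded. Write $w=\theta+\zeta$. Below, $j$ ranges over the coordinates that are not constant on $V$.

Let $a_j^0$ and $a_j^1$ maximize $\langle w,\cdot\rangle$ among the vertices with $j$-th coordinate $0$ and $1$, respectively. Put $\delta_j=a_j^1-a_j^0$, and let $t_j$ be the value of $\zeta_j$ at which the two vertices tie. None of these quantities depends on $\zeta_j$. The action is $a_j^1$ when $\zeta_j>t_j$ and $a_j^0$ when $\zeta_j<t_j$, so
$$\operatorname{Var}(X\mid\zeta_{-j})=f(t_j)\langle h,\delta_j\rangle^2 .$$

**Step 1: The second derivative.** The map $a(\cdot)$ is piecewise constant. Across the wall $\Sigma$ between the normal cones of $b$ and $b'$, it jumps by $\delta=b-b'$, which is normal to $\Sigma$. Integration by parts gives
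$$D^2\Psi(\theta)[h,h]=\sum_\Sigma\frac{\langle h,\delta\rangle^2}{\|\delta\|_2}\int_\Sigma\prod_if(w_i-\theta_i)\,d\mathrm{area}(w).$$
For each of the $\|\delta\|_1$ indices $j$ with $|\delta_j|=1$, the wall is a graph over $w_{-j}$ with area element $\|\delta\|_2\,dw_{-j}$. The integral divided by $\|\delta\|_2$ therefore equals $\mathbb E[f(t_j);\{a_j^0,a_j^1\}=\{b,b'\}]$. Averaging over these indices yields
$$D^2\Psi(\theta)[h,h]=\sum_j\mathbb EJ_j,\qquad J_j=\frac{f(t_j)\langle h,\delta_j\rangle^2}{\|\delta_j\|_1}.\tag{5}$$
By the Efron–Stein inequality and the law of total variance,
$$\operatorname{Var}X\le\sum_j\mathbb E\operatorname{Var}(X\mid\zeta_{-j})\le d\operatorname{Var}X .$$
Since $1\le\|\delta_j\|_1\le d$, the first claim follows.

**Step 2: Differentiating (5).** Put $\psi(b)=|\langle h,b\rangle-\mathbb EX|^3$ and $m_3=\mathbb E\psi(a(w))$, and fix $j$. The pair $(a_j^0,a_j^1)$ is constant on finitely many polyhedral cells in the space of $w_{-j}$. The threshold $t_j=-\theta_j-\langle w_{-j},(\delta_j)_{-j}\rangle$ is continuous across cells.

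Integrating by parts on each cell, the derivative of $\mathbb EJ_j$ in the direction $h$ is the sum of an interior term and one term for each wall between cells. The interior term is $-\mathbb E[f'(t_j)\langle h,\delta_j\rangle^3/\|\delta_j\|_1]$. Each of $a_j^0,a_j^1$ has conditional probability at least $f(t_j)$, so its absolute value is at most
$$4\,\mathbb E\big[f(t_j)(\psi(a_j^0)+\psi(a_j^1))\big]\le4m_3 .$$

**Step 3: The wall terms.** The term of a wall $\Sigma$ is the integral over $\Sigma$ of the jump of $J_j$, times the normal component of $h_{-j}$, times the density of $w_{-j}$.

Across $\Sigma$, at least one of $a_j^0,a_j^1$ changes. The change is a vector $\nu\in\{0,\pm1\}^d$ normal to $\Sigma$, with $\nu_j=0$. Assign to $\Sigma$ one index $i$ with $|\nu_i|=1$. Let $\omega_\Sigma$ be the oscillation of $\langle h,\cdot\rangle$ over the at most four vertices $a_j^0,a_j^1$ that occur on the two sides. The jump is at most $f(t_j)\omega_\Sigma^2$ in absolute value, and $|\langle h,\nu\rangle|\le\omega_\Sigma$.

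Parametrize $\Sigma$ by the coordinates other than $i$ and $j$. Its term is then bounded by
$$\mathbb E_{\zeta_{-ij}}\big[\omega_\Sigma^3\,f(t')f(t_j)\,;\ \text{the line in direction }i\text{ meets }\Sigma\big],$$
where $t'$ is the value of $\zeta_i$ at the meeting point, and $t_j$ is evaluated there.

At $(\zeta_i,\zeta_j)=(t',t_j)$, each of those vertices $b$ is a global maximizer. It remains one when $\zeta_i$ and $\zeta_j$ move in the directions $2b_i-1$ and $2b_j-1$. This quadrant has probability at least $f(t')f(t_j)$. Since $\omega_\Sigma^3\le8\psi(b)$ for one of the vertices, for almost every $\zeta_{-ij}$ we get
$$\omega_\Sigma^3f(t')f(t_j)\le8\,\mathbb E[\psi(a(w))\mid\zeta_{-ij}].$$
Along almost every line in direction $i$, each of $a_j^0,a_j^1$ changes at most once, so the line crosses at most two walls. The walls assigned to $i$ thus contribute at most $16m_3$ in total. Summing over $i\ne j$ and then over $j$,
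$$|D^3\Psi(\theta)[h,h,h]|\le d\,(4+16(d-1))\,m_3\le16d^2m_3 .\qquad\blacksquare$$

## Appendix C. Proof of Proposition 8

Define
$$\bar\Psi(\theta)=\mathbb E\,\Psi(\theta+W),\qquad\Phi(\theta)=\int_0^1\frac{\bar\Psi(u\theta)-\bar\Psi(0)}u\,du .$$
Then $D^r\Phi(\theta)=\int_0^1u^{r-1}D^r\bar\Psi(u\theta)\,du$ for $r\ge1$. In particular, $\nabla\Phi(\theta)=\mathbb E\,a(\theta+(\zeta+W)/U)$. We will use $\|W\|_1\le8d^2$ and $\mathbb E\|\zeta\|_1=2d\ln2$.

Fix $\theta$ and $h$, and let $a_0$ be a vertex maximizing $\langle\theta,\cdot\rangle$. Put
$$\Delta_b=\max\{1,\langle\theta,a_0-b\rangle\},\qquad\omega=\max_{b\in V}\frac{|\langle h,b-a_0\rangle|}{\Delta_b},\qquad H=D^2\Phi(\theta)[h,h],$$
and write $A_u=a(u\theta+W+\zeta)$.

**Step 1: The barrier inequality.** With $g(u)=\bar\Psi(u\theta)$,
$$D^2\Phi(\theta)[\theta,\theta]=\int_0^1ug''(u)\,du=g'(1)-g(1)+g(0)=\mathbb E\langle\zeta+W,A_0-A_1\rangle\le10d^2.\tag{6}$$

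**Step 2: A lower bound on the Hessian.** For all $\theta',z\in\mathbb R^d$,
$$\mathbb E\langle h,a(\theta'+\zeta+z)-a(\theta'+\zeta)\rangle^2\le\|z\|_1\int_0^1D^2\Psi(\theta'+sz)[h,h]\,ds.\tag{7}$$
To see this, let $\phi_\epsilon$ be a mollification of $\phi$, and let $B=\int_0^1\nabla^2\phi_\epsilon(w+sz)\,ds\succeq0$. The vector $Bz=\nabla\phi_\epsilon(w+z)-\nabla\phi_\epsilon(w)$ lies in $[-1,1]^d$. By Cauchy–Schwarz, $\langle h,Bz\rangle^2\le\|z\|_1\langle h,Bh\rangle$. Taking expectations at $w=\theta'+\zeta$ and letting $\epsilon\to0$ proves (7).

Now let $b\in V$, $u\le1/\Delta_b$ and $w=u\theta+\zeta$. With probability at least $1/2$ we have $\|\zeta\|_1\le3d$. On this event, both $b$ and $a_0$ are within $4d$ of optimal for $w$. Definition 7, applied to $w/(4d)$, writes $b-a_0$ as a signed sum of at most $4d$ vectors $a(w+4dz)-a(w)$. Consequently
$$\sum_{z\in Z}\langle h,a(w+4dz)-a(w)\rangle^2\ge\frac{\langle h,b-a_0\rangle^2}{16d^2}.$$
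Applying (7) to each $4dz$ and averaging over $Z$ gives
$$D^2\bar\Psi(u\theta)[h,h]\ge\frac{\langle h,b-a_0\rangle^2}{256\,d^4|Z|}\qquad(0\le u\le1/\Delta_b).\tag{8}$$
Multiplying by $u$, integrating, and maximizing over $b$, we obtain
$$\omega^2\le512\,d^4|Z|\,H.\tag{9}$$

**Step 3: The third derivative.** Define $A'_u$ like $A_u$, with the same $W$ and an independent copy $\zeta'$ of $\zeta$. Let
$$E_u=u\langle h,A_u-A'_u\rangle,\qquad Y=8d^2+\|\zeta\|_1+\|\zeta'\|_1 .$$
Lemma 6 and Jensen's inequality, applied conditionally on $W$, give
$$|D^3\Phi(\theta)[h,h,h]|\le16d^2\,\mathbb E\int_0^1|E_u|^3\frac{du}u,\qquad\mathbb E\int_0^1E_u^2\,\frac{du}u\le2dH .$$
Comparing $A_u$ with $a_0$ shows that $u\Delta_{A_u}\le Y$, and the same holds for $A'_u$. Hence $|E_u|\le2\omega Y$, and
$$\int_0^1|E_u|^3\frac{du}u\le8\omega^3\sum_{b\in V}\int_0^{Y/\Delta_b}(u\Delta_b)^3\frac{du}u\le3\cdot2^d\omega^3Y^3 .$$
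Since $\mathbb Ee^{Y/2}\le e^{Cd^2}$, there is a universal $C_0$ such that $Y_0=C_0d^2$ satisfies $\mathbb E[Y^3;Y>Y_0]\le4^{-d}/(512d^4)$.

We use $|E_u|\le2\omega Y_0$ on the event $Y\le Y_0$, and the last display on its complement. With (9) and $|Z|\le2^d$, this gives
$$|D^3\Phi(\theta)[h,h,h]|\le16d^2\,(4dY_0+3)\,\omega H\le\kappa H^{3/2},\qquad\kappa=Cd^7\sqrt{|Z|}.$$

**Step 4: Rescaling and duality.** Take $\lambda=\kappa^2/4$ and $\Phi_\lambda(\theta)=\lambda\Phi(\theta/\lambda)$. Then $\nabla\Phi_\lambda(\theta)=\mathbb E\,a(\theta+\xi)$, and $\Phi_\lambda$ satisfies the self-concordance inequality with constant $2$. By (9), its Hessian is positive definite on the direction space of $K$, to which we now restrict.

The conjugate of a nondegenerate self-concordant function is self-concordant. Its domain is the open convex image of the gradient map, and it diverges at the boundary of that domain (Nesterov and Nemirovskii, 1994, Theorem 2.4.1). Here the image lies in $K$. Its closure contains each vertex $b$, as one sees by taking $\theta=t(2b-\mathbf 1)$ and $t\to\infty$. So $\mathcal R=\Phi_\lambda^*$ has domain $\operatorname{int}K$.

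At $x=\nabla\Phi_\lambda(\theta)$, inequality (6) gives
$$\nabla\mathcal R(x)^\top\nabla^2\mathcal R(x)^{-1}\nabla\mathcal R(x)=D^2\Phi_\lambda(\theta)[\theta,\theta]\le10d^2\lambda .$$
Thus $\mathcal R$ is a barrier with parameter $10d^2\lambda\le Cd^{16}|Z|$. Finally, the law of $\xi$ is absolutely continuous with full support. ∎

## Appendix D. Proof of Proposition 9

We use the standard potential identity (Abernethy et al., 2014). For any differentiable convex $\Phi$ with Bregman divergence $B_\Phi$,
$$\eta\sum_t\langle\hat y_t,\nabla\Phi(\theta_{t-1})-x\rangle=\Phi(0)+\langle\theta_n,x\rangle-\Phi(\theta_n)+\sum_tB_\Phi(\theta_t,\theta_{t-1}).\tag{10}$$
Write $Q_t=Q(\theta_{t-1})$. Conditionally on the past, $\hat y_t$ has mean $y_t$, and
$$\mathbb E[\hat y_t^\top Q_t\hat y_t]\le d\|y_t\|^2.\tag{11}$$

### D.1 The Self-Concordant Perturbation

We absorb $\lambda$ into the learning rate and keep the notation of Appendix C.

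**Step 1: A global stability bound.** Let $\beta=\max_b\langle h,b-a_0\rangle^2/\Delta_b$. By Lemma 6 and (8),
$$h^\top Q(\theta)h\ge\frac1d\int_0^1D^2\bar\Psi(u\theta)[h,h]\,du\ge\frac\beta{256\,d^5|Z|}.$$
For $s,u\in(0,1]$, the maximizer $A=a(u\theta+suh+W+\zeta)$ satisfies $\Delta_A\le Y/u+\sqrt{\beta\Delta_A}$, and hence $\Delta_A\le\beta+2Y/u$. The same holds for $s=0$. As $\mathbb EY\le11d^2$,
$$\mathbb E\langle h,A-a_0\rangle^2\le q(u):=\beta^2+22d^2\beta/u .$$

Let $I(u)=\langle h,\nabla\bar\Psi(u\theta+uh)-\nabla\bar\Psi(u\theta)\rangle$. Cauchy–Schwarz gives $I(u)\le2\sqrt{q(u)}$. Integrating the Hessian bound of Lemma 6 over $s$ gives $I(u)\le u\,d\,q(u)$. Using the first bound when $u\beta>1$ and the second otherwise, we get $I(u)\le23d^3\beta$. By convexity,
$$B_\Phi(\theta+h,\theta)\le\langle h,\nabla\Phi(\theta+h)-\nabla\Phi(\theta)\rangle=\int_0^1I(u)\,du\le Cd^8|Z|\,h^\top Q(\theta)h .$$

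**Step 2: The regret.** Let $x'$ be obtained by moving the competitor a fraction $1/G$ of the way to the minimizer of $\mathcal R$. This changes the regret by at most $2$. The growth bound for barriers (Nesterov and Nemirovskii, 1994, Proposition 2.3.2) gives $\mathcal R(x')-\min\mathcal R\le\vartheta\ln G$.

Since $\Phi^*=\mathcal R/\lambda$ and $\vartheta=10d^2\lambda$, the first three terms on the right of (10), evaluated at $x'$, sum to at most $10d^2\ln G$. With (11),
$$R_n\le\frac{10d^2\ln G}\eta+C\eta\,d^9|Z|\,\Gamma+2 .$$
Optimizing $\eta$ proves the first claim.

### D.2 Logistic Noise with Exploration

**Step 1: The perturbation.** By Kiefer and Wolfowitz (1960), there is a law $\pi$ on $V$ whose second-moment matrix satisfies $b^\top Q_\pi^{-1}b\le d$ for all $b\in V$. Let $0<\gamma\le1/2$ and $L>d+2\eta dG/\gamma$.

With probability $1-\gamma$, take $\xi=\zeta$. Otherwise draw $b\sim\pi$ and take $\xi$ uniform on $L(2b-\mathbf 1)+[0,1]^d$. This law is absolutely continuous with full support.

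As long as $\|\theta_{t-1}\|\le\eta dG/\gamma$, inequality (2) shows that the second component plays $b$. Then $Q_t\succeq\gamma Q_\pi$, and so $\|\hat y_t\|\le d\|y_t\|/\gamma$. By induction, these bounds hold in every round.

Jensen's inequality gives $\Psi\ge\phi$, and $\Psi(0)\le d$. Applying (10) to $\Psi$ with $h_t=-\eta\hat y_t$,
$$R_n\le2\gamma G+\frac d\eta+\frac1\eta\sum_t\mathbb EB_\Psi(\theta_{t-1}+h_t,\theta_{t-1}).$$

**Step 2: The cube-root bound.** This is the classical exploration trade-off of Awerbuch and Kleinberg (2004) and Dani and Hayes (2006). Lemma 6 gives
$$B_\Psi\le\frac d2\|h_t\|^2\le\frac{d^2}{2\gamma}\,h_t^\top Q_th_t .$$
By (11), $R_n\le2\gamma G+d/\eta+\eta d^3\Gamma/(2\gamma)$. Taking $\gamma=(d^4\Gamma/G^2)^{1/3}$ and $\eta=d^{-1}\sqrt{\gamma/\Gamma}$ yields
$$R_n\le4\gamma G=4d^{4/3}(G\Gamma)^{1/3}.$$

**Step 3: The square-root bound.** By (2), if $b$ is optimal for $w+h$, then it is optimal for $w+2\|h\|(2b-\mathbf 1)$. Negrea et al. (2026) use a related normal-cone condition for Gaussian noise with full information. Since $|f'|\le f$,
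$$\mathbb P\big(a(\theta+h+\zeta)=b\big)\le e^{2d\|h\|}\,\mathbb P\big(a(\theta+\zeta)=b\big).$$
Take $\eta=1/\sqrt{dG}$ and $\gamma=2d^2\eta$, so that $2d\|h_t\|\le1$. Lemma 6 and $1-\gamma\ge1/2$ then give $B_\Psi\le e\,d\,h_t^\top Q_th_t$. By (11) and $\Gamma\le G$,
$$R_n\le2\gamma G+d/\eta+e\,d^2\eta G\le4\gamma G=8d^{3/2}\sqrt G .$$

If the prescribed $\gamma$ exceeds $1/2$ in Step 2 or Step 3, the bound $R_n\le2G\le4\gamma G$ holds for every algorithm. ∎
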